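# Exact Learning of Queries in the Presence of DL-Lite-Horn Ontologies with Functional Roles or Role Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funk, Jung and Lutz proved that $\mathcal{ELI}$ queries (ELIQs) are polynomial time learnable with membership and equivalence queries under DL-Lite$^{\mathcal F-}_{horn}$ ontologies. That language has no role inclusions, and it forbids generating successors along inverse functional roles. We lift each restriction. Under unrestricted DL-Lite$^{\mathcal F}_{horn}$ ontologies, all conjunctive queries (CQs) are polynomial time learnable, and so are ELIQs. When role inclusions are added to DL-Lite$^{\mathcal F-}_{horn}$, ELIQs remain polynomial time learnable. For learners with hypotheses of polynomial size, both results are sharp: we prove exponential lower bounds for CQs under role inclusions, and for ELIQs when both restrictions are lifted at once.

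**Keywords**

Exact Learning, Conjunctive Queries, Functional Roles, Role Inclusions, DL-Lite-Horn

## 1. Introduction

Queries over description logic (DL) ontologies can be constructed from labeled examples, by generalizing other queries, or through interaction with an expert. This paper concerns the last approach, in Angluin's model of exact learning [1]. Without an ontology, conjunctive queries (CQs) are polynomial time learnable in this model [2], and for $\mathcal{ELI}$ queries (ELIQs) membership queries suffice [3].

Funk, Jung and Lutz brought ontologies into the picture. They obtained positive results for restricted CQs under $\mathcal{EL}$ ontologies and a negative result for $\mathcal{ELI}$ ontologies [4]. They then learned ELIQs under the conjunction-free dialects DL-Lite$^{\mathcal H}$ and DL-Lite$^{\mathcal F-}$ [5]. Here $\mathcal H$ stands for role inclusions, $\mathcal F$ for functional roles, and the minus sign forbids generating successors along inverse functional roles. The closest earlier result is their theorem that ELIQs are polynomial time learnable under DL-Lite$^{\mathcal F-}_{horn}$ ontologies [6, Theorem 9]; see also Funk's thesis [7]. They ask in [6] whether the minus sign can be dropped, whether role inclusions can be handled, and whether all CQs can be learned under DL-Lite$^{\mathcal F}_{horn}$.

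The setting is as follows. The learner is given an ontology $\mathcal O$ and the arity of a hidden target $q_T$ over the symbols of $\mathcal O$. A *membership query* asks whether a tuple is a certain answer to $q_T$ on an ABox. An *equivalence query* proposes a hypothesis from the class being learned. The oracle confirms that it is equivalent to $q_T$ under $\mathcal O$, or returns an ABox and a tuple on which the two differ. A learner runs in *polynomial time* if the time used up to any moment is polynomial in the sizes of $q_T$, $\mathcal O$, and the largest counterexample received until then. We call a learner *frugal* if the size of its hypotheses is polynomial in the sizes of $q_T$ and $\mathcal O$ alone. The algorithm of [6] is frugal.

The usual strategy keeps a hypothesis that implies the target and generalizes it with the help of each counterexample. The product of their universal models would be the ideal generalization, but it is infinite. Known algorithms use finite models instead [4], or cut the product off and attach copies of the hypothesis [6]. Unrestricted functionality obstructs both methods.

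**Example 1.** *Let $\mathcal O=\{A\sqsubseteq\exists r,\ \exists r^-\sqsubseteq\exists r,\ A\sqcap\exists r^-\sqsubseteq\bot,\ \mathsf{func}(r^-)\}$. The ABox $\{A(a)\}$ is satisfiable, but has no finite model. Moreover, attaching a second copy of it to the $r$-successor of $a$, as in [6], violates $\mathsf{func}(r^-)$.*

Role inclusions cause different problems. Anonymous elements can have several successors for one role, and even answering ELIQs is NP-hard [8].

The following table summarizes our results, Theorems 13 and 15.

| Ontology language | ELIQs | CQs |
|---|---|---|
| DL-Lite$^{\mathcal F}_{horn}$ | polynomial time | polynomial time |
| DL-Lite$^{\mathcal H}_{horn}$, DL-Lite$^{\mathcal{HF}-}_{horn}$ | polynomial time | no frugal polynomial learner |
| DL-Lite$^{\mathcal{HF}}_{horn}$ | no frugal polynomial learner | no frugal polynomial learner |

Our algorithms are frugal. The positive result for CQs allows any arity, cycles, and Boolean components. The negative results use fixed ontologies and no complexity assumptions.

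For functional roles, we fold the unexplored parts of two universal models into finite groups and split the elements of the resulting product so that it becomes satisfiable. Membership queries then tell us which parts to unfold. Alternating unfolding with minimization is an idea from [4], and the groups come from the fingerprinting technique of Lipton and Zalcstein [9]. Our termination argument exploits the determinism that underlies the tree witnesses of [10]. For role inclusions, we adapt the frontier constructions of [3, 5] and use the counterexample only as a source of types. The lower bounds are adversary arguments in the style of [1]; one is inspired by the random lifts used in constraint satisfaction [11].

The longer proofs are collected in the appendix.

## 2. Preliminaries

**Ontologies.** A *role* is a role name $r$ or its inverse $r^-$. A *basic concept* is $\top$, a concept name, or $\exists R$ for a role $R$. A *DL-Lite$^{\mathcal{HF}}_{horn}$ ontology* is a finite set of

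- concept inclusions (CIs) $B_1\sqcap\dots\sqcap B_k\sqsubseteq B$ between basic concepts,
- role inclusions (RIs) $R\sqsubseteq S$,
- disjointness constraints $B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot$ and $R_1\sqcap R_2\sqsubseteq\bot$, and
- assertions $\mathsf{func}(R)$, which declare $R$ *functional*.

We impose the customary condition that neither a functional role nor its inverse is the right-hand side of an RI [12]. Omitting $\mathcal H$ or $\mathcal F$ from the name excludes RIs or functionality assertions, respectively. The superscript $\mathcal F-$ requires that $R^-$ is not functional whenever $\exists R$ is the right-hand side of a CI. The subscript *core* requires $k=1$ in CIs and $k\le2$ in constraints. The semantics is as in [6] and includes the unique name assumption.

We fix an ontology $\mathcal O$, consider only its symbols, and let $m$ be the number of basic concepts over them. The reflexive transitive closure of the RIs and their inverses is written $\sqsubseteq^*$.

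**Queries.** A *CQ* is a finite non-empty set of atoms $B(x)$ and $r(x,y)$, with a tuple of answer variables that may contain repetitions, as in [4]. We also write $r^-(y,x)$ for $r(x,y)$. Atoms $\exists R(x)$ are abbreviations. Before a CQ is shown to the oracle, such an atom is dropped if there is an atom $R(x,y)$, and is otherwise replaced by $R(x,y)$ with $y$ fresh.

A connected component is *Boolean* if it has no answer variable. An *ELIQ* is a unary connected CQ without cycles, where loops and parallel atoms count as cycles. We identify an ABox and a tuple of its individuals with a CQ. A CQ is *satisfiable* if, as an ABox, it has a common model with $\mathcal O$. Containment and equivalence under $\mathcal O$ are written $\subseteq_{\mathcal O}$ and $\equiv_{\mathcal O}$. An arrow denotes a homomorphism, which must respect answer tuples where both sides have one.

**Universal Model.** A *type* is a set of basic concepts that contains $\top$, is closed under the CIs, and contains $\exists S$ whenever it contains some $\exists R$ with $R\sqsubseteq^*S$. Let $\tau_R$ be the least type containing $\exists R^-$. For a variable $x$ of a CQ $p$, let $\mathsf{tp}(x)$ be the least type containing all $B$ with $B(x)\in p$ and all $\exists R$ with some $R(x,y)\in p$.

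A *trace* with *root* $x$ and *depth* $k\ge0$ is a word $xR_1\cdots R_k$ such that

- if $k\ge1$, then $\exists R_1\in\mathsf{tp}(x)$ and $p$ has no atom $S(x,y)$ with $S\sqsubseteq^*R_1$;
- $\exists R_{i+1}\in\tau_{R_i}$ and $R_{i+1}\ne R_i^-$ for $1\le i<k$.

Traces of positive depth are *anonymous*, and $\mathsf{tp}(tR)=\tau_R$. The *universal model* $\mathcal U_p$ has the traces as its elements and interprets concept names according to their types. Its edges are the role atoms of $p$ and all $R(t,tR)$, closed under the RIs. The following facts are standard.

**Lemma 2.**

1. *Every element of $\mathcal U_p$ satisfies exactly the basic concepts in its type.*
2. *Let $\mathcal I$ be a model of $\mathcal O$ and $d\in(\exists R)^{\mathcal I}$. For every trace $tR$, the edge $R(t,tR)$ and the subtree at $tR$ map to $\mathcal I$ with $t\mapsto d$. Hence every homomorphism $p\to\mathcal I$ extends to $\mathcal U_p$.*
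3. *$p$ is satisfiable iff $\mathcal U_p$ is a model of $\mathcal O$, iff $p$ satisfies the functionality assertions and maps to a model of $\mathcal O$.*
4. *If $p$ is satisfiable, then $p\subseteq_{\mathcal O}q$ iff $q\to\mathcal U_p$.*

Point 1 holds by construction, and Point 2 by induction on depth. For Point 3, note that $\mathcal U_p$ always satisfies the CIs and RIs and inherits functionality from $p$, while homomorphisms preserve violations of disjointness. Point 4 follows. The set of types realized in $\mathcal U_p$ is computable in polynomial time, and so is satisfiability.

For a finite set $V$ of elements of a model $\mathcal I$, let $\mathcal I|_V$ be the CQ consisting of all atoms over $V$ that hold in $\mathcal I$, including those of the form $\exists R(d)$. For $V\subseteq\mathsf{var}(p)$, we write $p|_V$ for $\mathcal U_p|_V$. Restriction thus preserves types. The definition of traces gives the following.

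**Observation 3.**

1. *The traces of $\mathcal U_p$ with root in $V$ are also traces of $\mathcal U_{p|_V}$, with the same types and the same edges between them.*
2. *Suppose that $\mathcal O$ has no RIs. If $R(t,t')\in\mathcal U_p$ and $t$ or $t'$ is anonymous, then $t'$ is the only $R$-successor of $t$.*

## 3. Guided Generalizations

Fix a target $q_T$ with $n$ variables.

**Definition 4.** *A CQ $p$ is* positive *if it is satisfiable and $p\subseteq_{\mathcal O}q_T$. A positive $p$ is* minimal *if there is no non-empty $V\subsetneq\mathsf{var}(p)$, containing the answer variables, such that $p|_V$ is positive. An* improvement *of $p$ is a positive $p'$ with $p\subseteq_{\mathcal O}p'\not\subseteq_{\mathcal O}p$.*

An improvement is a guided generalization in the sense of [6], except that it only has to imply $q_T$, rather than all common consequences of the hypothesis and the counterexample.

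The subroutine $\mathsf{minimize}$ makes a positive CQ minimal by dropping variables one at a time, using membership queries. It then deletes, one at a time, role atoms that follow from another role atom by the RIs. This last step does not change the universal model.

**Lemma 5.** *Let $p$ be minimal.*

1. *If $q$ is $q_T$ or positive, and $h\colon q\to\mathcal U_p$, then every variable of $p$ is the root of some $h(v)$. In particular, $|\mathsf{var}(p)|\le n$.*
2. *Let $p$ be unary and connected, and let $q$ be satisfiable. If $\pi\colon q\to\mathcal U_p$ and $p\to\mathcal U_q$, then some $\sigma\colon p\to\mathcal U_q$ has all its values in $\mathsf{var}(q)$ and satisfies $\pi\circ\sigma=\mathrm{id}$.*

The next lemma follows the idea of [6, Theorem 13]. In addition, it covers Boolean components and RIs, and it lets the learner recognize progress.

**Lemma 6.** *Minimal CQs have a rank, computable in polynomial time and ranging over a linear order of size $O(n^4m^3)$, with the following property. If $p\subseteq_{\mathcal O}p'$, then $\mathsf{rk}(p)\le\mathsf{rk}(p')$, with equality iff $p\equiv_{\mathcal O}p'$.*

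The main technical result is the following.

**Theorem 7.** *Let $q$ be minimal and $p$ positive, with $p\not\subseteq_{\mathcal O}q$. An improvement of $q$ can be computed with membership queries, in time polynomial in the sizes of $\mathcal O,q_T,q,p$, provided that*

1. *$\mathcal O$ is a DL-Lite$^{\mathcal F}_{horn}$ ontology, or*
2. *$\mathcal O$ is a DL-Lite$^{\mathcal{HF}-}_{horn}$ ontology and $q,q_T$ are ELIQs.*

We first describe the constructions for Point 1, so assume that $\mathcal O$ has no RIs.

**Fingerprints.** Let $F$ be the free group on the role names $r_1,r_2,\dots$, with $r^-$ as the inverse of $r$. The label of a walk is a word of roles and has a value in $F$. A CQ is *flat* if all its closed walks have value $1$. If $p$ is flat, then so is $\mathcal U_p$. If $p$ is not flat, a spanning forest yields in polynomial time a non-trivial closed walk of length at most $2|\mathsf{var}(p)|$.

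The matrices $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $b=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group [13]. Hence $r_j\mapsto a^jba^{-j}$ embeds $F$ into $\mathrm{SL}_2(\mathbb Z)$. For a prime $\ell$, reduction modulo $\ell$ gives each word a value in $\Gamma_\ell=\mathrm{SL}_2(\mathbb Z/\ell)$, a group with fewer than $\ell^3$ elements.

**Lemma 8.** *A word of length $k$ that is non-trivial in $F$ is trivial in $\Gamma_\ell$ for only $O(km)$ primes $\ell$.*

Indeed, its integer matrix minus the identity has a non-zero entry of $O(km)$ bits, and $\ell$ must divide that entry.

The *Cayley graph* of $\Gamma=\Gamma_\ell$ has the edges $R(\gamma,\gamma R)$. For satisfiable $p$, the Boolean CQ $p\times\Gamma$ has variables $(x,\gamma)$ of type $\mathsf{tp}(x)$ and atoms $R((x,\gamma),(y,\gamma R))$ for $R(x,y)\in p$. It is satisfiable, and its universal model is the product of $\mathcal U_p$ with the Cayley graph. Consequently, all closed walks in $\mathcal U_{p\times\Gamma}$ are trivial in $\Gamma$, and every flat Boolean CQ that maps to $\mathcal U_p$ also maps to $\mathcal U_{p\times\Gamma}$.

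**Products.** To *pad* a satisfiable CQ $p$, add an isolated variable $c_R$ of type $\tau_R$ for each role $R$ that is non-empty in $\mathcal U_p$. This preserves equivalence and the set of non-empty roles. After padding, every connected CQ that maps to $\mathcal U_p$ has a homomorphism whose image contains a variable. To see this, note that an entirely anonymous image has a topmost element $tR$, and move it by $tRw\mapsto c_Rw$.

Let $p_1,p_2$ be padded, let $\mathcal U_i=\mathcal U_{p_i}$, and let $\mathcal P=\mathcal U_1\times\mathcal U_2$. Then $\mathcal P$ is a model of $\mathcal O$ in which $(t_1,t_2)$ has type $\mathsf{tp}(t_1)\cap\mathsf{tp}(t_2)$. Call a pair *free* if it has the form $(t_1R,t_2R)$. The *stem* of a pair is the non-free pair obtained by removing the longest common suffix of roles.

By Observation 3, the neighbors of a free pair $(t_1R,t_2R)$ are $(t_1,t_2)$ and the free pairs $(t_1RS,t_2RS)$. Moreover, it is the only $R$-successor of $(t_1,t_2)$. The free pairs therefore form pendant trees, which $\mathcal O$ regenerates from their stems.

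**Observation 9.** *If $h\colon q\to\mathcal P$ and $V$ is the set of stems of the image of $h$, then $\mathcal P|_V\subseteq_{\mathcal O}q$.*

**Folded products.** Let $K_i\supseteq\mathsf{var}(p_i)$ be a finite prefix-closed set of traces of $\mathcal U_i$. A *border trace* is a trace $tR\notin K_i$ with $t\in K_i$. Let $\Gamma=\Gamma_\ell$ give distinct values to distinct roles.

The graph $M_i$ starts from $K_i$, its border traces, and their edges in $\mathcal U_i$. For each border trace $tR$, take a separate copy of the Cayley graph, delete the $R$-edge entering $1$, and identify $1$ with $tR$. Every element outside $K_i$ then has at most one successor for each role. We let the type of such an element be the set of all basic concepts.

The *folded product* $p_\times$ uses only roles $R$ that are non-empty in $\mathcal U_1$. It has the answer tuple of $\mathcal P$ and two kinds of variables, with $d_i$ ranging over $M_i$:

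- pairs $(d_1,d_2)$ with $d_1\in K_1$ or $d_2\in K_2$, of type $\mathsf{tp}(d_1)\cap\mathsf{tp}(d_2)$;
- triples $(d_1,d_2,\tau_R)$ with $d_1\notin K_1$ and $d_2\notin K_2$, of type $\tau_R$.

Each $R$-edge of $M_1\times M_2$ gives one atom. If its source is not a pair of the first kind, we append $\tau_{R^-}$ to it. If its target is not, we append $\tau_R$. This splitting preserves functionality and avoids unsatisfiable types.

The subroutine $\mathsf{combine}(p_1,p_2)$ pads its positive inputs and sets $K_i=\mathsf{var}(p_i)$. It then runs one round for each prime $\ell$, in increasing order.

1. Skip $\ell$ if two roles have the same value in $\Gamma_\ell$, or if $p_\times$ is not positive.
2. Compute $p'=\mathsf{minimize}(p_\times)$. If $\mathsf{var}(p')\subseteq K_1\times K_2$, return $p'$.
3. Otherwise, for $i=1,2$, add to $K_i$ every border trace that is the $i$-th coordinate of a variable of $p'$.

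**Lemma 10.** *Suppose that no Boolean component of $q_T$ is flat. Then $\mathsf{combine}(p_1,p_2)$ returns in polynomial time a positive $p'$ with $p_1\subseteq_{\mathcal O}p'$ and $p_2\subseteq_{\mathcal O}p'$.*

Flat Boolean components are excluded because they can be matched inside the Cayley graphs without revealing a border trace. For them we use the following lemma.

**Lemma 11.** *Given a DL-Lite$^{\mathcal F}_{horn}$ ontology and satisfiable flat CQs $p_1,p_2$ of the same arity, one can compute in polynomial time a satisfiable CQ $p'$ such that, for all CQs $q$, we have $p'\subseteq_{\mathcal O}q$ iff $p_1\subseteq_{\mathcal O}q$ and $p_2\subseteq_{\mathcal O}q$.*

In particular, two satisfiable ELIQs always have a least general generalization, in the form of a CQ, under DL-Lite$^{\mathcal F}_{horn}$. The existence of such generalizations for ELIQs was also left open in [6].

**Role inclusions.** Now let $\mathcal O$, $q(x_0)$ and $p$ be as in Point 2 of Theorem 7. Let $\Theta$ be the set of types realized in $\mathcal U_p$. For $y\ne x_0$, let $R_y$ be the role of the atom that leads from the parent of $y$ to $y$.

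A *sketch* for $x\in\mathsf{var}(q)$ is a tree whose nodes $w$ carry an element $w^\downarrow$ of $\mathcal U_q$ and a type $\lambda(w)$. Its root carries the element $x$. The set $\mathcal S(x)$ consists of the following sketches.

- **(S1)** For each $\tau\in\Theta$ such that $\mathsf{tp}(x)\not\subseteq\tau$ and, unless $x=x_0$, $\exists R_x^-\in\tau$: a single node of type $\mathsf{tp}(x)\cap\tau$.
- **(S2)** For each child $y$ of $x$ with $R_y$ not functional: a root of type $\mathsf{tp}(x)$ with $R_y$-edges to copies of all sketches in $\mathcal S(y)$.
- **(S3)** For each child $y$ of $x$ with $R_y$ functional, and each sketch in $\mathcal S(y)$: a root of type $\mathsf{tp}(x)$ with an $R_y$-edge to a copy of that sketch.

In (S2) and (S3), we say that the root *selects* $y$.

Each $T\in\mathcal S(x_0)$ is completed to a CQ $T^+$, whose answer variable is the root of $T$. First add a disjoint copy $C$ of the restriction of $\mathcal U_q$ to depth at most $2$, setting $u^\downarrow=u$ on $C$. Then process every node $w$ of $T$ and every node created below. For each edge $S(w^\downarrow,u)\in\mathcal U_q$ with $\exists S\in\lambda(w)$, apply the first rule that fits.

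- **(C1)** If $w$ selects $u$ and $S\sqsubseteq^*R_u$, do nothing.
- **(C2)** If $S$ is functional and the edge from the parent of $w$ to $w$ has label $S^-$, do nothing.
- **(C3)** If $S^-$ is not functional, add an $S$-edge from $w$ to the copy of $u$ in $C$.
- **(C4)** Create a child $w'$ of $w$ with an edge $S(w,w')$, with $w'^\downarrow=u$ and $\lambda(w')=\mathsf{tp}(u)$.

**Lemma 12.** *The CQs $T^+$ with $T\in\mathcal S(x_0)$ are computable in polynomial time. Each is satisfiable and satisfies $q\subseteq_{\mathcal O}T^+\not\subseteq_{\mathcal O}q$. One of them is contained in every ELIQ that contains both $q$ and $p$.*

Point 2 of Theorem 7 follows by asking a membership query for each $T^+$. The learner never has to decide ELIQ entailment itself.

## 4. Exact Learning with Membership and Equivalence Queries

**Theorem 13.** *The following classes are polynomial time learnable by frugal algorithms that use membership and equivalence queries:*

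1. *all CQs under DL-Lite$^{\mathcal F}_{horn}$ ontologies;*
2. *ELIQs under DL-Lite$^{\mathcal F}_{horn}$ ontologies;*
3. *ELIQs under DL-Lite$^{\mathcal{HF}-}_{horn}$ ontologies.*

Algorithm 1 handles all three cases and follows the scheme of [6].

**Algorithm 1** Learning CQs and ELIQs

```
Input   an ontology O and a positive seed CQ q0
Output  a query equivalent to q_T under O

q_H := minimize(q0)
loop
    if ELIQs are being learned and q_H has a cycle then
        q_H := minimize(double(q_H))
    else if the equivalence query for q_H returns a counterexample p then
        q_H := minimize(the improvement of q_H obtained from p by Theorem 7)
    else return q_H
```

We first explain how to obtain the seed. Suppose that $\mathcal O$ has a concept disjointness constraint, that some $\exists R$ is unsatisfiable, or that CQs are being learned and $\mathcal O$ has a role disjointness constraint. In each case we have a small admissible hypothesis that maps to no model of $\mathcal O$. An equivalence query for it either succeeds or returns a positive CQ.

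Otherwise, when learning CQs, a single variable with all possible atoms is a seed. When learning ELIQs over role names $r_1,\dots,r_k$, take the variables $\mathbb Z/(2k+1)$, all concept atoms, and the atoms $r_j(x,x+j)$. Any two distinct variables are joined by exactly one atom, and every $\exists R$ is satisfiable. The closure of this CQ under the RIs is therefore a model of $\mathcal O$. Every role has a successor at every variable, so every ELIQ maps to it.

Cycles are removed by doubling, as in [3, 6]. Choose an atom $\alpha$ on a cycle of $q(x_0)$. The CQ $\mathsf{double}(q)$ has variables $(x,i)$ of type $\mathsf{tp}(x)$, for $i\in\mathbb Z/2$, and answer variable $(x_0,0)$. An atom $r(x,y)$ of $q$ gives the atoms $r((x,i),(y,i+1))$ if it is $\alpha$, and the atoms $r((x,i),(y,i))$ otherwise.

**Lemma 14.** *If $q_T$ is an ELIQ and $q$ is an output of $\mathsf{minimize}$ with a cycle, then $\mathsf{double}(q)$ is an improvement of $q$.*

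Theorem 13 now follows. The hypothesis $q_H$ is always positive. After symbols outside $\mathcal O$ are discarded, every counterexample is therefore a positive $p$ with $p\not\subseteq_{\mathcal O}q_H$. By Theorem 7 and Lemma 14, each iteration takes polynomial time and replaces $q_H$ by a minimal improvement. By Lemma 6, there are $O(n^4m^3)$ iterations. By Lemma 5, $q_H$ has at most $n$ variables and is connected if $q_T$ is. The algorithm is thus frugal, and it proposes only ELIQs when learning ELIQs.

## 5. Lower Bounds

**Theorem 15.** *There are a DL-Lite$^{\mathcal{HF}}_{core}$ ontology $\mathcal O_1$ and a DL-Lite$^{\mathcal H}_{core}$ ontology $\mathcal O_2$ such that, for all large odd $k$, an oracle can force queries of total size $2^{\Omega(k)}$ from*

1. *every learner for ELIQs under $\mathcal O_1$, on a target with $O(k)$ atoms;*
2. *every learner for connected unary CQs under $\mathcal O_2$, on a target with $O(k^3)$ atoms.*

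*This holds even if arbitrary CQs are admitted as hypotheses. Each counterexample has $O(k)$ atoms or is no larger than the hypothesis it refutes.*

A frugal learner receives only counterexamples of polynomial size from this oracle. It therefore cannot succeed with queries of polynomial total size, whatever its computational power. A learner that is not frugal might enlarge its time allowance by proposing ever larger hypotheses and receiving them back as counterexamples. The theorem does not exclude polynomial time learnability achieved in that way.

Below, $b,b'$ range over $\{0,1\}$ and $i$ over $\{1,2\}$. A power of a role denotes a path with fresh inner variables. We do not use atoms $\exists R(x)$ in this section.

**ELIQs.** The ontology $\mathcal O_1$ consists of
$$
\begin{gathered}
A_i\sqsubseteq A,\quad A\sqsubseteq\exists r_b,\quad \exists r_b^-\sqsubseteq\exists r_{b'},\quad \exists r_b^-\sqsubseteq\exists f_i,\quad \exists f_i^-\sqsubseteq A_i,\\
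r_b\sqsubseteq e,\quad f_i\sqsubseteq e,\quad e\sqsubseteq e^-,\\
\mathsf{func}(r_b^-),\quad \exists r_0^-\sqcap\exists r_1^-\sqsubseteq\bot,\quad A\sqcap\exists r_b^-\sqsubseteq\bot.
\end{gathered}
$$
Let $p_i(x)=A_i(x)$. For $w\in\{r_0,r_1\}^k$, let $w^-$ be the reversed word of inverse roles. The family $\mathcal Q$ consists of the ELIQs
$$q_w=A\sqcap\exists w.\exists e.\bigl(\exists e^k.\exists w^-.A_1\ \sqcap\ \exists e^k.\exists w^-.A_2\bigr).$$

**CQs.** The ontology $\mathcal O_2$ consists of
$$
\begin{gathered}
G\sqsubseteq\exists g,\quad \exists g^-\sqsubseteq\exists g,\quad g\sqsubseteq r,\\
G\sqsubseteq\exists c_{ib},\quad N_i\sqsubseteq\exists c_{ib},\quad \exists c_{ib}^-\sqsubseteq N_i,\quad \exists c_{ib}^-\sqsubseteq B_b,\quad c_{ib}\sqsubseteq r^-,\\
N_i\sqsubseteq\exists d,\quad \exists d^-\sqsubseteq\exists f,\quad \exists f^-\sqsubseteq\exists f,\quad \exists f^-\sqsubseteq B_b,\quad f\sqsubseteq r^-,\\
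r\sqsubseteq l,\quad d\sqsubseteq l,\quad d\sqsubseteq l^-,\quad d\sqsubseteq s,\quad f\sqsubseteq s,\quad s\sqsubseteq s^-,\quad l\sqsubseteq e,\quad e\sqsubseteq e^-.
\end{gathered}
$$
An instance of $G$ generates a ray and two binary trees. The role $r$ leads up the trees and then along the ray, and $l$ also allows waiting on a $d$-edge. Define
$$
\begin{aligned}
\varphi_b(x,y)&=\exists v\ l^{2k}(x,v)\wedge B_b(v)\wedge r^{2k+1}(v,y),\\
Y(x)&=\exists y\ \varphi_0(x,y)\wedge\varphi_1(x,y),\\
\rho_i(z,x)&=G(z)\wedge e^{2k}(z,x)\wedge N_i(x),\\
p_i(z)&=\exists x\ \rho_i(z,x)\wedge Y(x).
\end{aligned}
$$
Intuitively, $\varphi_b(x,y)$ says that the bit of the tree node $x$ addressed by the ray element $y$ is $b$.

For each matrix $W\in\{0,1\}^{k\times k}$, the family $\mathcal Q$ contains a CQ $q_W(z)$. It is the conjunction, over all $i$ and all $1\le j,j'\le k$, of
$$
\rho_i(z,x_{ij}),\quad \varphi_{W[j,j']}(x_{ij},y_{ij'}),\quad s^{4k+2}(x_{ij},u_{ij}),\quad Y(u_{ij}),\quad e^{8k+2}(u_{1j},u_{2j'}).
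$$

**Lemma 16.** *For large odd $k$, both constructions have the following properties, where $\mathcal O$ is the respective ontology.*

- *(a) $p_1$ and $p_2$ are satisfiable and contained in every member of $\mathcal Q$.*
- *(b) $p_1\not\subseteq_{\mathcal O}p_2$ and $p_2\not\subseteq_{\mathcal O}p_1$.*
- *(c) A satisfiable CQ with $N$ variables that is contained in neither $p_1$ nor $p_2$ is contained in at most a fraction $N^22^{-(k-1)/2}$ of $\mathcal Q$.*

To prove Theorem 15, let the oracle maintain a set of candidate targets, initially $\mathcal Q$. It answers a membership query $p$ positively if $p$ is unsatisfiable or contained in some $p_i$. Otherwise, it answers negatively and discards the candidates that contain $p$.

Given a hypothesis, the oracle merges variables as forced by functionality and obtains an equivalent CQ $p$. If $p$ is unsatisfiable, it maps to no model, and the oracle returns $p_1$. If $p$ is satisfiable and contained in $p_i$, the oracle returns $p_{3-i}$, which is a counterexample by (a) and (b). Otherwise, it returns $p$ itself and discards the candidates that contain $p$.

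All answers are correct for all remaining candidates. By (c), queries of total size at most $2^{k/5}$ discard only a fraction $o(1)$ of $\mathcal Q$. Each member of $\mathcal Q$ satisfies the functionality assertions, so by (a) and (b) it is satisfiable and contained in neither $p_i$. By (c), it is equivalent to only a fraction $o(1)$ of $\mathcal Q$. Inequivalent candidates therefore remain, and the learner cannot stop.

## 6. Conclusions and Future Work

The learnability theorem of [6] extends to unrestricted functional roles, even for arbitrary CQs, and it extends to role inclusions for ELIQs. For frugal learners, Theorems 13 and 15 classify ELIQs and CQs under all the dialects defined here.

We leave open whether the lower bounds can be extended to learners that are not frugal. It would also be interesting to treat number restrictions, and to reduce the degree of the polynomial in Lemma 10, which we have not tried to optimize.

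## A. Proofs for Section 3

Call a variable *loose* if it is not an answer variable and occurs in no role atom. An anonymous element has no loop and shares its root with all its neighbors. This gives:

$(*)$ If a homomorphism into a universal model sends distinct variables to traces with distinct roots, then only loose variables can have anonymous images.

**Proof of Lemma 5.** For Point 1, let $V$ be the set of roots of the image of $h$. By Observation 3, $h$ maps $q$ to $\mathcal U_{p|_V}$. Hence $p|_V$ is positive, and $V=\mathsf{var}(p)$.

For Point 2, take $\sigma_0\colon p\to\mathcal U_q$ and let $V$ be the set of roots of its image. As before, $q|_V$ is positive. By Point 1, $\mathrm{root}\circ\pi$ maps $V$ onto $\mathsf{var}(p)$. Since $|V|\le|\mathsf{var}(p)|$, this map and $\mathrm{root}\circ\sigma_0$ are both bijections. As $p$ has no loose variables, $(*)$ shows first that $\sigma_0$ has values in $\mathsf{var}(q)$, and then that the homomorphism $\alpha=\pi\circ\sigma_0$ permutes $\mathsf{var}(p)$. The inverse of $\alpha$ is a power of $\alpha$, hence a homomorphism. Take $\sigma=\sigma_0\circ\alpha^{-1}$. ❑

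**Proof of Lemma 6.** For satisfiable types, write $\tau\succeq\tau'$ if $\tau'$ is contained in a type realized in the universal model of a single variable of type $\tau$. This preorder is decidable in polynomial time. If $\tau\succeq\tau'$, then $\tau'\subseteq\tau$ or $\tau\succeq\tau_R\succeq\tau'$ for some $R$. Define
$$\omega(\tau)=(m+1)\,|\{R:\tau\succeq\tau_R\}|+\delta(\tau),$$
where $\delta(\tau)=0$ if $\tau$ is $\succeq$-equivalent to some $\tau_R$, and $\delta(\tau)=|\tau|$ otherwise.

We claim that $\tau\succeq\tau'$ implies $\omega(\tau)\ge\omega(\tau')$, with equality only if $\tau'\succeq\tau$. This is clear if the set of roles counted in $\omega$ shrinks. Suppose that it stays the same.

- If $\tau$ is equivalent to some $\tau_R$, then $\tau'\succeq\tau_R\succeq\tau$, and the weights agree.
- Otherwise, if $\tau\succeq\tau_R\succeq\tau'$ for some $R$, then $\tau'$ is equivalent to $\tau_R$. Thus $\delta(\tau')=0<\delta(\tau)$.
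- Otherwise $\tau'\subseteq\tau$, and $\delta(\tau')<\delta(\tau)$ unless $\tau'=\tau$.

This proves the claim.

Give a variable $x$ the weight $\omega(\mathsf{tp}(x))$ if it is loose, and $|\mathsf{tp}(x)|$ otherwise. Let $w$ be the total weight of $p$, and let $a$ be the number of role atoms in $\mathcal U_p$ between variables. Set $\mathsf{rk}(p)=(|\mathsf{var}(p)|,-a,-w)$, ordered lexicographically. There are $O(n\cdot mn^2\cdot nm^2)$ possible values.

Let $p,p'$ be minimal and $h\colon p'\to\mathcal U_p$. By Lemma 5, $|\mathsf{var}(p')|\ge|\mathsf{var}(p)|$. In case of equality, rename variables so that $h(x)$ always has root $x$. By $(*)$, $h$ fixes the variables of $p'$ that are not loose, so $a'\le a$.

If also $a'=a$, the role atoms between variables coincide, and so do the loose variables. From $p$ to $p'$, types can only shrink at variables that are not loose, and they descend in $\succeq$ at loose ones. Hence $w'\le w$. If $w'=w$, the former types are equal and the latter are equivalent, which gives $p\to\mathcal U_{p'}$. Conversely, equivalent minimal CQs have equal rank, by monotonicity in both directions. ❑

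**Proof of Lemma 10.** We establish three claims.

*Claim 1. The folded product is satisfiable.*

Elements of $K_i$ have the same neighbors in $M_i$ as in $\mathcal U_i$. All other elements have at most one successor per role. Thus $M_i$ satisfies the functionality assertions, and so does $p_\times$.

If $p_\times$ has an atom $R(x,y)$, then $\exists R$ belongs to the type declared for $x$. The declared types are therefore the actual ones. Each is contained in a type realized in $\mathcal U_1$ or $\mathcal U_2$. Hence concept disjointness holds at the variables, and by Lemma 2(2) all constraints hold in the anonymous trees.

Finally, all roles used are non-empty in $\mathcal U_1$. If two distinct roles connect the same ordered pair of variables, they also connect its first coordinates in $M_1$. This can happen only within $\mathsf{var}(p_1)$, where role disjointness holds. Claim 1 follows.

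Fix homomorphisms $h_i\colon q_T\to\mathcal U_i$. By padding, we may assume that their images have depth at most $n$. In each Boolean component of $q_T$, fix a non-trivial closed walk of length at most $2n$. Call a prime $\ell$, and its round, *good* if none of the following words is trivial in $\Gamma_\ell$:

- the reduced words of length two;
- the non-empty contiguous subwords of the role sequences of the traces $h_i(v)$;
- the labels of the fixed closed walks.

By Lemma 8, only polynomially many primes are not good.

*Claim 2. Good rounds are not skipped.*

Distinct roles have distinct values in a good round. Let $V$ be the set of stems of the pairs $(h_1(v),h_2(v))$. By Observation 9, it suffices to map $\mathcal P|_V$ to $p_\times$.

On the prefixes of the traces $h_i(v)$, define a map $\pi_i$ into $M_i$. It is the identity on $K_i$. For a border trace $tR$, it sends $tRw$ to the value of $w$ in the copy of $\Gamma_\ell$ at $tR$. The image of the edge from $tRw$ to $tRwS$ could be the deleted edge only if $wS$ is trivial, or if $w$ is trivial and $S=R^-$. Goodness excludes the first case. In the second case it forces $w$ to be empty, and then $S=R^-$ contradicts the definition of traces. So $\pi_i$ preserves edges.

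Send $e=(t_1,t_2)\in V$ to $(\pi_1(t_1),\pi_2(t_2))$ if $t_1\in K_1$ or $t_2\in K_2$. Otherwise $t_1,t_2$ end in distinct roles $R_1,R_2$, and $\mathsf{tp}(e)=\tau_{R_1}\cap\tau_{R_2}$.

Suppose that such an $e$ has an $S$-successor in $V$. That successor is not free, so $S=R_i^-$ for some $i$. Since $\exists S\in\mathsf{tp}(e)$, we obtain
$$\tau_{S^-}\subseteq\mathsf{tp}(e)\subseteq\tau_{R_i}=\tau_{S^-}.$$
Thus all edges at $e$ ask for the same third coordinate, namely $\mathsf{tp}(e)$. Send $e$ to $(\pi_1(t_1),\pi_2(t_2),\mathsf{tp}(e))$. If $e$ has no neighbor in $V$, use $\tau_{R_1}$ as the third coordinate. This defines the required homomorphism.

*Claim 3. At most $(|\mathsf{var}(p_1)|+|\mathsf{var}(p_2)|)\,n^3$ good rounds reach Step 3.*

Consider such a round, and take $h\colon q_T\to\mathcal U_{p'}$. Choose $i$ such that some variable of $p'$ has its $i$-th coordinate outside $K_i$. Let $V'$ consist of the variables whose $i$-th coordinate is in $K_i$. Let $D$ consist of the $v\in\mathsf{var}(q_T)$ such that $h(v)$ has its root in $V'$. By Lemma 5, some component $Q$ of $q_T$ has a variable outside $D$.

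Projection maps $p'|_{V'}$ to $\mathcal U_i$. Extend it to the universal model and compose with $h$, using Observation 3. This gives a map $g$ from $D$ to $\mathcal U_i$.

If $v\notin D$ is adjacent to $u\in D$, then $h(u)$ and $h(v)$ have different roots, so both are variables. The $i$-th coordinate of $h(v)$ is then a border trace, which Step 3 adds to $K_i$. Let $g(v)$ be that trace. Now $g$ preserves every role atom with an endpoint in $D$.

We show that $g(u)\in\mathsf{var}(p_i)$ for some $u\in D$ in $Q$. If $Q$ has an answer variable, take that variable. Otherwise, suppose there is no such $u$, and consider the $h$-image of the closed walk fixed in $Q$. Being non-trivial in $F$, it visits a variable of $p'$. Delete its excursions into anonymous trees, which are trivial in $F$, and project it to $M_i$. The result is a closed walk that avoids $\mathsf{var}(p_i)$ and whose value is conjugate to the original one. But $M_i$ without $\mathsf{var}(p_i)$ is a forest with subgraphs of the Cayley graph attached at single points. The walk is therefore trivial in $\Gamma_\ell$, contradicting goodness.

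Take a shortest path $v_0,\dots,v_k$ from such a $u$ to the complement of $D$, and put $t_j=g(v_j)$. Then $1\le k<n$, $t_0$ is a variable, and $t_1,\dots,t_k$ are anonymous. Charge the round to the tuple $(i,t_0,v_0,v_k)$.

For a fixed tuple, keep the path and the traces from the first round charged to it. Consider any round charged to the same tuple, with corresponding $D'$ and $g'$. Let $j\ge1$ be least with $v_j\notin D'$; it exists because $v_k\notin D'$. We have $g'(v_0)=t_0$. Applying Observation 3(2) along the path gives $g'(v_j)=t_j$. So $t_j$ is newly added to $K_i$ in this round. This happens at most once for each $t_j$, and hence fewer than $n$ rounds are charged to the tuple. Claim 3 follows.

The total number of rounds is thus polynomial, and so is the largest prime used. Each round adds at most $n$ traces to each $K_i$, so all structures have polynomial size. On termination, the two projections map $p'$ to $\mathcal U_1$ and $\mathcal U_2$. ❑

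**Proof of Lemma 11.** Pad $p_1$ and $p_2$, which keeps them flat. View $F$ as a tree with edges from $\xi$ to $\xi R$. Once a base point in $\mathcal U_i$ is chosen, each element of its component has a *position* in $F$: the value of any walk to it from the base point. The positions of the variables form a finite subtree. The role sequence of a trace is reduced, so it labels the shortest path from the position of its root to its own position.

For base points $x_i\in\mathsf{var}(p_i)$, let $\phi_i$ be the position maps and $X_i$ the sets of positions of variables. Put
$$V(x_1,x_2)=\{(t_1,t_2):\phi_1(t_1)=\phi_2(t_2)\in X_1\cup X_2\}.$$
A trace is determined by its root and its position, so this set is computable in polynomial time. Let $V$ be the union of these sets, and let $p'=\mathcal P|_V$. Then $p'$ is satisfiable and maps to both $\mathcal U_i$. This proves the "only if" direction.

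If $\phi_1(t_1)=\phi_2(t_2)$, then the stem of $(t_1,t_2)$ lies in $V(x_1,x_2)$. Indeed, its coordinates also have a common position $\xi$. The set $X_1\cup X_2$ is a subtree, since both parts contain $1$. If $\xi$ were outside it, both coordinates would end with the last role on the path from that subtree to $\xi$, and the stem would be free.

Now let $q$ map to both $\mathcal U_i$, and let $Q$ be a component of $q$. By Observation 9, it suffices to find $h_i\colon Q\to\mathcal U_i$ and base points $x_i\in\mathsf{var}(p_i)$ with $\phi_1\circ h_1=\phi_2\circ h_2$. As $Q$ is connected, equality at one variable is enough. If $Q$ has an answer variable, its images serve as base points.

Otherwise, choose $h_1$ with $h_1(v_0)\in\mathsf{var}(p_1)$ for some $v_0$, and choose any $h_2$. Measure positions from $h_1(v_0)$ and $h_2(v_0)$, so that $h_1(v)$ and $h_2(v)$ always have the same position. Let $Y_i$ be the resulting subtree of positions of variables of $p_i$. If $Y_1$ and $Y_2$ meet, take $x_1,x_2$ at a common position.

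Suppose they are disjoint. Let $\xi\in Y_1$ be the endpoint, and $R$ the last role, of the shortest path from $Y_2$ to $Y_1$. For $v$ with $h_1(v)\in\mathsf{var}(p_1)$, let $w_v$ label the shortest path from $\xi$ to the position of $h_1(v)$. The trace $h_2(v)$ ends in $Rw_v$. Hence $h_2'(v)=c_Rw_v$ is a trace of $\mathcal U_2$ with the same type as $h_2(v)$. The map $h'_2$ depends only on $h_1(v)$, and it preserves the atoms among these variables.

Each connected part of the remaining variables is sent by $h_1$ into the subtree at some trace $xS$ of depth one, and all its outside neighbors are sent to $x$. Such a neighbor $v$ has an outgoing $S$-atom, so $\exists S\in\mathsf{tp}(h_2'(v))$. By Lemma 2(2), $h_2'$ extends to all of $Q$. Use $h_1$ and $h_2'$, with $x_1$ at position $\xi$ and $x_2=c_R$. ❑

**Proof of Theorem 7, Point 1.** For each component $q_0$ of $q$, we construct a positive candidate that maps to $\mathcal U_q$. We show that it is an improvement if $q_0\not\to\mathcal U_p$. This condition holds for at least one component. The learner minimizes all candidates and chooses one of largest rank, which is an improvement by Lemma 6.

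*Case 1: $q_0$ is not Boolean or not flat.* Let $p_0=q\times\Gamma_\ell$, a Boolean CQ. If $q_0$ is not flat, use Lemma 8 to choose $\ell$ so that some closed walk of $q_0$ is non-trivial in $\Gamma_\ell$. Otherwise take $\ell=2$.

Obtain $q_T'$ from $q_T$ by deleting the Boolean components that map to $\mathcal U_{p_0}$. These include all flat Boolean components. If nothing remains, the arity is zero and $p_0$ is positive. A membership query detects this, and $p_0$ is the candidate.

Otherwise, for satisfiable $p'$, the disjoint union $p_0\uplus p'$ is positive iff $p'\subseteq_{\mathcal O}q_T'$. We can thus simulate membership queries for $q_T'$. Apply Lemma 10 with target $q_T'$ to obtain $p'=\mathsf{combine}(q,p)$. The candidate is $p_0\uplus p'$.

No homomorphism from $q$ to the universal model of the candidate can send $q_0$ into $\mathcal U_{p_0}$, because of an answer variable or the chosen closed walk. If $q_0\not\to\mathcal U_p$, it cannot send $q_0$ into $\mathcal U_{p'}$ either.

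*Case 2: $q_0$ is Boolean and flat.* Let $p_0$ be the rest of $q$, possibly empty. Let $q_T'$ consist of the components of $q_T$ that do not map to $\mathcal U_{p_0}$. By minimality of $q$, the CQ $q_T'$ is non-empty and $q_0\not\to\mathcal U_{p_0}$. Every component of $q_T'$ maps to $\mathcal U_{q_0}$ and is Boolean and flat. Again, adding $p_0$ simulates membership queries for $q'_T$.

With $q_T'$ as the target, view $p$ as Boolean and minimize it, obtaining $\tilde p$. While $\tilde p$ is not flat, choose $\ell$ so that one of its closed walks is non-trivial in $\Gamma_\ell$, and replace $\tilde p$ by $\mathsf{minimize}(\tilde p\times\Gamma_\ell)$. Since $q_T'$ is flat, each step is an improvement. By Lemma 6, polynomially many steps yield a flat $\tilde p\subseteq_{\mathcal O}q_T'$ that maps to $\mathcal U_p$.

Apply Lemma 11 to $q_0$ and $\tilde p$, obtaining $p'$. The candidate $p_0\uplus p'$ is positive and maps to $\mathcal U_q$. If $q_0\not\to\mathcal U_p$, then $q_0$ maps to neither $\mathcal U_{p_0}$ nor $\mathcal U_{p'}$. ❑

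**Proof of Lemma 12.** The model $\mathcal U_q$ is a tree. The roles on each directed edge are the superroles of a single role, and only that role can be functional or inverse functional.

If $tR$ has depth at least two, then $\exists R$ was derived at $t$ through a CI or an RI. In both cases, the restrictions on $\mathcal O$ imply that $R^-$ is not functional. So (C4) only creates nodes over traces of depth at most one, and the element $u$ in (C3) is available in $C$.

*Size.* Let $n_x$ be the number of variables in the subtree of $q$ at $x$. By induction, $\mathcal S(x)$ has at most $(|\Theta|+1)n_x$ members, with at most $(|\Theta|+1)n_x^2$ nodes in total. Two consecutive applications of (C4) cannot traverse an edge of $\mathcal U_q$ back and forth, since the second would fall under (C2). Hence the nodes created from one sketch node correspond to distinct simple paths in $C$ with a common starting point. The construction takes polynomial time.

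*Satisfiability.* The map $\downarrow$ is a homomorphism $T^+\to\mathcal U_q$, so it remains to check functionality. Sketches inherit it from $q$, and elements of $C$ receive no new successors for functional roles.

Let $S$ be functional and let $w$ be a processed node. If the parent of $w$ is an $S$-successor, (C2) prevents another one. If a child in the sketch is an $S$-successor, (C1) does. Otherwise at most one is added, because $w^\downarrow$ has at most one. Thus $T^+$ is satisfiable and $q\subseteq_{\mathcal O}T^+$.

*Strictness.* Whenever $w$ has an $S$-successor, $\exists S\in\lambda(w)$. For the edge to the parent of an (S1) node, this is ensured by the side condition in (S1). So $w$ has type exactly $\lambda(w)$ in $\mathcal U_{T^+}$.

Suppose that $q\to\mathcal U_{T^+}$. Lemma 5 gives a homomorphism $\sigma$ into the variables of $T^+$ with $\sigma(x)^\downarrow=x$. It sends $x_0$ to the root of $T$. Assume that $\sigma(x)$ is a node $w$ of $T$. Since $\mathsf{tp}(x)\subseteq\lambda(w)$, the node $w$ does not come from (S1). It therefore selects a child $y$ of $x$. By (C1), its only $R_y$-successors over $y$ are its children in $T$. So $\sigma(y)$ is again a node of $T$. This yields an infinite descending path in $q$, a contradiction.

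*Common consequences.* We define when a sketch for $x$ *covers* an element $t$ of $\mathcal U_p$. An (S1) sketch covers $t$ if its type contains $\mathsf{tp}(x)\cap\mathsf{tp}(t)$. A sketch whose root selects $y$ covers $t$ if each $R_y$-successor of $t$ is covered by the sketch at some child of the root.

Let $q_x$ be the subtree of $q$ at $x$, labeled with the full types. Suppose that $t$ does not satisfy $q_x$ and that, unless $x=x_0$, $\exists R_x^-\in\mathsf{tp}(t)$. We show by induction that some member of $\mathcal S(x)$ covers $t$.

If $\mathsf{tp}(x)\not\subseteq\mathsf{tp}(t)$, use (S1). Otherwise, $x$ has a child $y$ such that no $R_y$-successor of $t$ satisfies $q_y$. By induction, each of these successors is covered by a member of $\mathcal S(y)$. If $R_y$ is not functional, use (S2). If it is functional, there is exactly one successor, as $\exists R_y\in\mathsf{tp}(t)$, and we use (S3).

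Since $q\not\to\mathcal U_p$, some $T\in\mathcal S(x_0)$ covers the answer variable of $p$. Let $q'$ be an ELIQ with $h\colon q'\to\mathcal U_q$ and $g\colon q'\to\mathcal U_p$. After merging variables, we may assume that $q'$ satisfies the functionality assertions. We map $q'$ to $\mathcal U_{T^+}$ from the root downwards. Whenever we assign a variable $v$ to a processed node $w$, we maintain that

- $w^\downarrow=h(v)$;
- if $w\in T$, the sketch at $w$ covers $g(v)$;
- the atom entering $v$ from its parent and the edge entering $w$ from its parent have $\sqsubseteq^*$-equivalent roles, unless both $v$ and $w$ are roots.

These conditions imply $\mathsf{tp}(h(v))\cap\mathsf{tp}(g(v))\subseteq\lambda(w)$, so concept atoms are preserved. For an atom $S(v,v')$ leading to a child, they also give $\exists S\in\lambda(w)$. Hence some rule was applied to $S(w^\downarrow,u)$, where $u=h(v')$.

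- If it was (C1), then $S$ and $R_u$ are equivalent. Map $v'$ to a child of $w$ whose sketch covers $g(v')$.
- It cannot have been (C2). Otherwise the atom entering $v$ would have role $S^-$, giving $v$ two successors for the functional role $S$.
- If it was (C3), map the whole subtree at $v'$ by $h$, followed by a homomorphism from $\mathcal U_q$ to $\mathcal U_{T^+}$ that sends each trace of depth at most two to its copy in $C$. Lemma 2(2) provides one.
- If it was (C4), map $v'$ to the new node.

Thus $T^+\subseteq_{\mathcal O}q'$. ❑

## B. Proofs for Section 4

**Proof of Lemma 14.** Let $q'=\mathsf{double}(q)$. It satisfies the functionality assertions and projects to $\mathcal U_q$. So it is satisfiable and $q\subseteq_{\mathcal O}q'$. The projection extends to $\mathcal U_{q'}$ by $(x,i)w\mapsto xw$. This map preserves types, and every edge at the image of an element lifts to an edge at that element. Since $q_T$ is a tree, its homomorphism to $\mathcal U_q$ lifts, and $q'$ is positive.

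Suppose that $q\to\mathcal U_{q'}$. By Lemma 5, $q$ is connected and there is a homomorphism of the form $x\mapsto(x,\varepsilon(x))$. No role atom of $q$ follows from another one, so each must be mapped to one of its own two copies. Thus $\varepsilon$ changes along $\alpha$ and along no other atom. This is impossible on a cycle through $\alpha$. ❑

## C. Proofs for Section 5

For a satisfiable $p$ without atoms $\exists R(x)$, let $\mathcal I_p$ be the part of $\mathcal U_p$ whose traces use only roles $R$ such that $\exists R$ is the right-hand side of a CI. Every $\exists S$ in a type originates from such a role or from an existing edge, so it still has a witness. Hence $\mathcal I_p$ is a model, and $p\subseteq_{\mathcal O}q$ iff $q\to\mathcal I_p$.

**Proof of Lemma 16 for $\mathcal O_1$.** Satisfiability of $p_i$ and Point (b) follow by inspecting the types.

For (a), let $x$ be the variable of $p_i$, and put $z=xw$ and $c=zf_{3-i}$. From $c$, an $e^k$-walk reaches $cw$, and $w^-$ leads back to $c\in A_{3-i}$. As $k$ is odd, another $e^k$-walk alternates between $c$ and $z$ and ends at $z$. From there, $w^-$ leads to $x\in A_i$. So $x$ satisfies $q_w$.

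For (c), let $p(x)$ be as stated. An *$r$-path* follows $r_0$- and $r_1$-edges forwards. In $\mathcal I_p$, each element has at most one incoming such edge, and instances of $A$ have none. So each element is the end of at most one $r$-path that starts in $A$. Also, an $r$-path can only descend once it is anonymous.

Call $w$ *exposed* if its prefix of length $(k-1)/2$ labels an $r$-path from an instance of $A$ to a variable. At most a fraction $N2^{-(k-1)/2}$ of all $w$ are exposed. Suppose that $w$ is not exposed and $x$ satisfies $q_w$.

The match gives a $w$-path from $x$ to some $z$, and a neighbor $c$ of $z$. For $i=1,2$, it also gives a $w$-path from some $a_i\in A_i$ to some $z_i$ at distance at most $k$ from $c$. Since $w$ is not exposed, $z$ has depth at least $(k+3)/2$.

If $a_i$ were a variable, the same depth bound would hold for $z_i$. As $z$ and $z_i$ have distance at most $k+1$, they would have the same root. That root lies on both $w$-paths, so $a_i=x$. This contradicts $p\not\subseteq_{\mathcal O}p_i$.

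Thus $a_i$ is a trace ending in $f_i$, and $z_i=a_iw$. Being within distance $k$ of $z_i$, the element $c$ lies in the subtree at $a_i$. So the trace $c$ contains both $f_1$ and $f_2$. But its neighbor $z$ contains neither, a contradiction. ❑

**Proof of Lemma 16 for $\mathcal O_2$.** All CQs are satisfiable under $\mathcal O_2$. For an anonymous $x\in N_i$, call $x,xd,xdf,xdff,\dots$ the *line* of $x$, and number its positions from $0$. The line is a pendant path and is the entire $s$-component of $x$. The elements at positions $j\ge2$ satisfy both $B_0$ and $B_1$. From position $j\ge1$, the only $l$-edge leads to position $j-1$, and the maximal $r$-path has length $j-1$. In particular, $Y$ holds at position $4k+2$.

For (a), by symmetry it suffices to map $q_W$ to $\mathcal I_{p_2}$. Send all $x_{2j}$ and $u_{2j}$ to the variable $x$ of $p_2$, and all $y_{2j'}$ to the witness for $Y(x)$. The $s$-paths are matched by alternating between $x$ and $xd$.

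Send $x_{1j}$ to a node of depth $2k$ in the $N_1$-tree below $z$ whose ancestor at depth $2j'$ satisfies $B_{W[j,j']}$ for every $j'$. Here a node counts as its own ancestor. Send $y_{1j'}$ to $zg^{2k+1-2j'}$. Then $\varphi_{W[j,j']}$ holds: wait for $2j'$ steps on the $d$-edge, climb to depth $2j'$, and follow $r$ for $2k+1$ steps.

Finally, send $u_{1j}$ to position $4k+2$ on the line of the image of $x_{1j}$. It satisfies $Y$, and an $e$-walk of length $(4k+2)+2k+2k$ leads from it through $z$ to $x$.

For (b), the instances of $N_2$ in $\mathcal I_{p_1}$ are the nodes of the $N_2$-tree below $z$. From such a node, the only instances of $B_0$ or $B_1$ reachable by $l$-walks are its ancestors in that tree. Each of them satisfies exactly one $B_b$, and distinct ones have distinct $r^{2k+1}$-successors. So $Y$ fails at every instance of $N_2$, and $p_1\not\subseteq_{\mathcal O}p_2$. The converse is symmetric.

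For (c), let $p$ be as stated. We use the following claim about $\mathcal I_p$.

*Claim. Let $x\in N_i$ be anonymous and suppose that $Y(x)$ fails. If $s^{4k+2}(x,u)$ and $Y(u)$ hold, then $u$ is at position $4k+2$ on the line of $x$.*

The element $u$ is at an even position $j\le4k+2$. Suppose $j\le4k$, and consider a match of $\varphi_b(u,y)$. If its $l$-walk does not reach $x$, it ends at a position between $1$ and $2k$, where no $r$-path of length $2k+1$ starts. So the walk reaches $x$, after exactly $j$ steps. Since $j$ is even, these steps can be replaced by alternating between $x$ and $xd$. Hence $\varphi_b(x,y)$ holds. Thus $Y(u)$ implies $Y(x)$, a contradiction that proves the claim.

Now let $h\colon q_W\to\mathcal I_p$. No $h(x_{ij})$ satisfies $Y$, because $p\not\subseteq_{\mathcal O}p_i$. Suppose that some $h(x_{1j})$ and some $h(x_{2j'})$ are both anonymous. They are distinct, since no anonymous element satisfies both $N_1$ and $N_2$. By the claim, $h(u_{1j})$ and $h(u_{2j'})$ have distance at least $8k+4$. This contradicts $e^{8k+2}(u_{1j},u_{2j'})$.

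Hence, for some $i$, all $h(x_{ij})$ are variables. Each $h(y_{ij'})$ is reached from a variable by an $l$-walk of length $4k+1$. It therefore has the form $v$, $vd$, or $vg^a$, with $v\in\mathsf{var}(p)$ and $1\le a\le4k+1$. This leaves at most $(4k+3)N$ possibilities for it.

These $2k$ images determine $W$. Indeed, since $Y$ fails at $h(x_{ij})$, the entry $W[j,j']$ is the unique $b$ with $\varphi_b(h(x_{ij}),h(y_{ij'}))$. The fraction of matrices with $p\subseteq_{\mathcal O}q_W$ is thus at most
$$\min\Bigl\{1,\bigl((4k+3)N^22^{-k}\bigr)^k\Bigr\}\le(4k+3)N^22^{-k}.$$
For large $k$, this is at most $N^22^{-(k-1)/2}$. ❑
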